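# Fine-Pixel Limits of Boundary-Averaged Gibbs Penalties in Emission Computed Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Hero, Piramuthu, Fessler and Titus incorporate an uncertain MRI boundary into emission tomography by averaging the weights of a quadratic Gibbs penalty over a Gaussian law for the boundary's B-spline coefficients. This paper determines how accurate the boundary must be for the averaged penalty to preserve the edge as the pixel size $h$ tends to zero. The setting is a planar slice, an eight-neighbor penalty with fixed smoothing parameter, a fixed spline basis, and a pixel grid with a uniformly random offset. The critical standard deviation of the boundary is
$$h^2\ln(1/h)\big/\sqrt{2\ln\ln(1/h)},$$
far less than a pixel. Below this scale the limit is the penalty with ideal side information. Above it the limit is the penalty with no side information. At the critical scale the boundary becomes semi-permeable, with an explicit permeability proportional to the square root of the Cramér–Rao bound. The marginalized penalty, which the averaged weights are meant to approximate, is also analyzed, with constant normalizing factor and vanishing boundary variance. Its threshold is $h^2\ln(1/h)$, and its critical limit is a non-quadratic interface energy given by a minimization over convex bodies.

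**Keywords:** Side information, Gibbs penalty, penalized maximum likelihood, Cramér–Rao bound, Γ-convergence, Neumann sieve, lattice points near curves.

## I. Introduction

How accurately must an anatomical boundary be known if a Gibbs penalty, averaged over the boundary's uncertainty, is to preserve the edge? One might expect that accuracy to within a pixel is enough. This paper shows that on fine grids the required accuracy is, up to logarithms, the square of the pixel size. It finds the exact threshold and the penalty obtained there.

In emission computed tomography (ECT), a boundary extracted from a magnetic resonance image (MRI) can be imposed by deleting the penalty terms that couple pixels on opposite sides of it. To guard against boundary errors, Fessler, Clinthorne and Rogers [2] blurred the resulting weights. Hero, Piramuthu, Fessler and Titus [1] gave such blurring a minimax foundation. Their criterion leads to a Gibbs prior marginalized over the boundary. On a fixed grid, as the MRI information grows, they approximate its logarithm by a quadratic penalty with Gaussian-averaged weights. In their experiments, however, they added a guard region and a hard limit to stop tracer from leaking across the boundary. The results below identify the mechanism of this leak and its size on fine grids.

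Several earlier ideas are used or paralleled here. Lassas and Siltanen [3] showed that a different model, the total variation prior, can lose its edge-preserving character under grid refinement. The conversion of a finely perforated interface into a transmission condition is the Neumann sieve of Damlamian [4] and Murat [5]. Our upper and lower energy bounds adapt the capacity method of that theory and of Cioranescu and Murat [6]; lattice models with prescribed defects are treated in [7]. Our count of pixels near a curve uses Kendall's Fourier formula for a randomly shifted lattice [8]; thin bands are studied in [9].

The present problem differs from these in that no perforation is prescribed. The holes are created by averaging a digitized curve, and their number is set by a competition between Gaussian tails and logarithmic capacity. To our knowledge, neither threshold nor either critical limit has been obtained before.

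Section II states the model and its assumptions. Section III gives the limit of the averaged penalty. Section IV treats the marginalized penalty, with its normalizing factor held constant. Section V transfers the results to Poisson reconstructions and uptake estimates. Proofs are in the Appendix.

## II. Gibbs Penalties with an Uncertain Boundary

### A. Boundary and Pixel Model

The slice is $S=(-W,W)^2$, and $\phi(x)$ is the polar angle of $x$. Let $\mathbf B=(B_1,\dots,B_K)^T$ be a periodic B-spline basis of degree at least two with simple knots. The $B_i$ are $C^1$, piecewise polynomial, and sum to one. As in [1], put
$$r_\theta(\phi)=\mathbf B^T(\phi)\theta,\qquad D_\theta=\{x:|x|<r_\theta(\phi(x))\}.$$
Fix $\theta_0$ such that $r=r_{\theta_0}$ satisfies $0<r<W$. Write $D=D_{\theta_0}$ and $\Omega=S\setminus\partial D$. For $u\in H^1(\Omega)$, let $[u](\phi)$ be the outer trace minus the inner trace on $\partial D$.

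The pixel centers, or *sites*, are $X_h=S\cap h(\mathbb Z^2+\omega)$, where the offset $\omega$ is uniform on $[0,1)^2$. An array on $X_h$ is identified with the function on $S$ that takes its value at the nearest site. Each site is joined by an *edge* to its eight neighbors. The Gibbs penalty is
$$R(u,w)=\sum_{\text{edges }\{x,y\}}w_{xy}\,(u_x-u_y)^2 .$$
The weight $w_{xy}(\theta)$ is $0$ if exactly one of $x,y$ lies in $D_\theta$, and $1$ otherwise. In [1] pairs are counted twice and the unknowns are pixel integrals rather than densities. Both differences only rescale the smoothing parameter $\beta>0$, which we keep fixed.

### B. Averaged and Marginalized Penalties

The MRI scan supplies an estimate $\theta_h$ and a covariance $s_h^2\Sigma_h$. We condition on the scan, which is independent of $\omega$, and assume
$$\theta_h\to\theta_0,\qquad \Sigma_h\to\Sigma\ \text{positive definite},\qquad 0<s_h\le \text{const}.$$
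This covers one fixed scan as well as scans of increasing quality. Let $Z$ have the standard Gaussian law $\gamma$ on $\mathbb R^K$, and put
$$\Theta_h=\theta_h+s_h\Sigma_h^{1/2}Z,\qquad b(\phi)=\Sigma^{1/2}\mathbf B(\phi).$$
The two penalties of interest are
$$R^{\rm av}_h(u)=R(u,\tilde w),\qquad \tilde w_{xy}=E_Z\,w_{xy}(\Theta_h),\tag{1}$$
$$R^{\rm mix}_h(u)=-\beta^{-1}\ln E_Z\exp\{-\beta R(u,w(\Theta_h))\}.\tag{2}$$

Penalty (1) is the smoothed-weight penalty of [1, (32), (34)]. Penalty (2) is that of [1, (28)], with the boundary posterior replaced by its Gaussian approximation and the normalizing factor of the Gibbs density taken constant. The Gibbs density is improper, so this factor depends on a convention. Other conventions are not treated here.

### C. Mode of Convergence

We use Γ-convergence [10], in probability with respect to the offset. Write $R_h\to R_*$ if every sequence $h\to0$ has a subsequence along which, for almost every $\omega$, the following hold.

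- **(C)** If $\|u_h\|_{L^1}+R_h(u_h)$ is bounded, then $(u_h)$ is relatively compact in $L^2(S)$.
- **(L)** If $u_h\to u$ in $L^2(S)$, then $\liminf R_h(u_h)\ge R_*(u)$.
- **(U)** For every $u$ there are $u_h\to u$ in $L^2(S)$ with $\limsup R_h(u_h)\le R_*(u)$.

All limits equal $+\infty$ outside $H^1(\Omega)$. They are built from
$$\mathcal D(u)=3\int_\Omega|\nabla u|^2dx,\qquad J(u,g)=3\pi\int_{-\pi}^{\pi}[u]^2(\phi)\,g(\phi)\,r(\phi)\,d\phi .$$
The functional $\mathcal D$ is the ideal penalty, for which jumps across $\partial D$ are free. Its restriction to $H^1(S)$ is the penalty without side information. Throughout, $\infty\cdot0=0$ and
$$L=\ln(1/h),\qquad T=\sqrt{2\ln L}.$$

## III. The Averaged Penalty

### A. Threshold and Limit

**Theorem 1.** *Under the assumptions of Section II, suppose that*
$$\kappa_h=\frac{s_h\sqrt{2\ln L}}{h^2L}\longrightarrow\kappa\in[0,\infty].$$
*Then*
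$$R_h^{\rm av}\to R_\kappa,\qquad R_\kappa(u)=\mathcal D(u)+\kappa\,J(u,|b|).$$
*In particular, the limit is the ideal penalty if $\kappa=0$ and the penalty without side information if $\kappa=\infty$.*

The intuition is as follows. A site close to the boundary may fall on either side of it, so averaging couples it to both sides. We call such a site a *pore*. A pore $t$ standard deviations from the boundary has conductance roughly $e^{-t^2/2}$. This acts in series with the resistance, of order $L$, met by a current spreading from one site into a half-plane. The pore is therefore effectively open when $|t|<T$. There are about $s_hT/h^2$ open pores, and each conducts about $1/L$.

### B. Properties of the Limit

1. If $s_h\ge h^{2-\epsilon}$ for some $\epsilon>0$, then $\kappa=\infty$. A fixed scan, or accuracy equal to any fixed fraction of a pixel, thus contributes nothing in the limit.

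2. In [1] the covariance is the inverse Fisher matrix. Then $s_h|b(\phi)|$ is asymptotically the square root of the Cramér–Rao bound on the radius at angle $\phi$ [1, (11)]. This quantity sets the price of a jump at that angle. The price does not depend on the orientation of the boundary relative to the grid.

3. The count of pores needs the random offset. For a disk centered at a site, pores correspond to sums of two squares in an interval of length of order $L$ near $r^2/h^2$. Such intervals can be empty [11].

One way to impose a hard limit is to set to zero the averaged weight of every edge that crosses the estimated boundary. This restores the edge, but the averaging then has no effect on the limit.

**Proposition 1.** *Under the assumptions of Section II, the penalties with plug-in weights $w_{xy}(\theta_h)$ and with hard-limited weights $\tilde w_{xy}w_{xy}(\theta_h)$ both converge to $\mathcal D$.*

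## IV. The Marginalized Penalty

One might blame the loss of the edge on the passage from (2) to (1). The next result shows that (2) loses it too, at a slightly larger scale. For a compact convex $V\subset\mathbb R^K$, let $H_V(y)=\max_{v\in V}y\cdot v$.

**Theorem 2.** *Under the assumptions of Section II, suppose that $s_h\to0$ and*
$$\mu_h=\frac{s_h}{h^2L}\longrightarrow\mu\in[0,\infty].$$
*Then $R_h^{\rm mix}$ converges to*
$$\mathcal D(u)+\inf_V\Big\{\mu\,J\big(u,H_V(b)\big)-\beta^{-1}\ln\gamma(V)\Big\},\tag{3}$$
*where $V$ ranges over origin-symmetric compact convex sets with nonempty interior. This limit is $R_0$ if $\mu=0$ and $R_\infty$ if $\mu=\infty$.*

The marginalized penalty can disregard all boundaries with $Z\notin V$, at the price $-\beta^{-1}\ln\gamma(V)$. It then needs pores only in the band swept out by the remaining boundaries. For $0<\mu<\infty$ the interface term in (3) is concave in $[u]^2$. Taking $V$ to be a small ball shows that it grows at most logarithmically with the size of the jump.

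The two thresholds differ by the factor $T$. For $s_h=h^2L/\sqrt T$, penalty (2) converges to the ideal penalty, while (1) converges to the penalty without side information. The fixed-grid approximation of [1, Proposition 2] is therefore not uniform in the pixel size, at least with a constant normalizing factor.

## V. Reconstruction and Uptake

Fix finitely many counts $Y_i\ge0$, modeled as Poisson with means
$$\bar Y_i(\lambda)=\int_Sa_i\lambda\,dx+d_i .$$
Assume that $d_i>0$, that the $a_i\ge0$ are bounded, and that $\sum_ia_i$ is bounded away from zero. Assume also that the rows $(\int_Da_i,\int_{S\setminus D}a_i)$ with $Y_i>0$ have rank two. The negative loglikelihood is $\mathcal L(\lambda)=\sum_i(\bar Y_i-Y_i\ln\bar Y_i)$.

Let $\hat\lambda_h^{\rm av}$ and $\hat\lambda_h^{\rm mix}$ be measurably chosen minimizers of $\mathcal L+\beta R_h^{\rm av}$ and $\mathcal L+\beta R_h^{\rm mix}$ over nonnegative arrays.

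**Corollary 1.** *For each $\kappa\in[0,\infty]$, the functional $\mathcal L+\beta R_\kappa$ has a unique nonnegative minimizer $\lambda_\kappa$. Moreover:*

1. *In the setting of Theorem 1, $\hat\lambda_h^{\rm av}\to\lambda_\kappa$ in $L^2(S)$ in probability. Hence the uptake estimate $\int_{D_{\theta_h}}\hat\lambda^{\rm av}_h$ converges in probability to $\int_D\lambda_\kappa$.*
2. *In the setting of Theorem 2, $\hat\lambda_h^{\rm mix}$ converges in the same sense to $\lambda_0$ if $\mu=0$, and to $\lambda_\infty$ if $\mu=\infty$.*
3. *Let $\lambda^\circ$ take distinct positive constant values inside and outside $D$, and let $Y_i=\bar Y_i(\lambda^\circ)$. Then $\lambda_\kappa=\lambda^\circ$ if and only if $\kappa=0$.*

## VI. Conclusion and Future Work

In the fine-pixel limit, averaging Gibbs weights over a Gaussian boundary law does not blur the edge. It leaves the edge intact, removes it, or makes it semi-permeable, and the transition occurs far below the pixel scale. This explains why a safeguard such as the hard limit of [1] is needed.

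The results are asymptotic and give no error bound for a particular grid, such as the $64\times64$ grid of [1]. Open problems include the marginalized penalty with a pseudo-determinant normalization, three-dimensional boundaries, and non-quadratic potentials.

## Appendix

Constants $c,C$ do not depend on $h$, and statements are made for small $h$.

### A. Discrete Energy and Compactness

Put
$$\delta=h^2L,\qquad \ell=L^{-3},\qquad r_h=r_{\theta_h},\qquad z(x)=|x|-r_h(\phi(x)).$$
On a fixed collar of $\partial D$, the gradient of $z$ is uniformly bounded and Lipschitz, and $|\nabla z|\ge1$.

An edge is *crossing* if $w_{xy}(\theta_h)=0$. It is *safe* if $z>h^{3/2}$ at both ends or $z<-h^{3/2}$ at both ends. Let $\mathcal E_h(u)$ be the sum of $(u_x-u_y)^2$ over safe edges.

A *cell* is a square of side $h$ whose corners are sites. It is safe if its four sides and two diagonals are. Let $\Pi u$ be the bilinear interpolant of $u$. On a cell rescaled to $[-\frac12,\frac12]^2$, write $\Pi u=q_0+q_1x_1+q_2x_2+q_3x_1x_2$. Direct calculation gives the standard finite element identity
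$$\tfrac12\sum_{\rm sides}(u_x-u_y)^2+\sum_{\rm diagonals}(u_x-u_y)^2=3q_1^2+3q_2^2+\tfrac12q_3^2=3\int_{\rm cell}|\nabla\Pi u|^2.\tag{4}$$

Suppose $u_h\to u$ in $L^2$ and $\mathcal E_h(u_h)$ is bounded. On each open $U\Subset\Omega$ we have $\|\Pi u_h-u_h\|_{L^2(U)}\le Ch$. By (4) and weak lower semicontinuity,
$$\liminf\int_U|\nabla\Pi u_h|^2\ge\int_U|\nabla u|^2 .\tag{5}$$
Exhausting $\Omega$ shows that $u\in H^1(\Omega)$ and $\liminf\mathcal E_h(u_h)\ge\mathcal D(u)$.

**Lemma 1.** *If $\|u_h\|_{L^1}+R(u_h,w(\theta_h))$ is bounded, then $(u_h)$ is relatively compact in $L^2(S)$.*

*Proof.* By (4) and the Poincaré and Rellich theorems, the sequence is relatively compact in $L^2_{\rm loc}(\Omega)$. It remains to exclude concentration near $\partial\Omega$.

From each site with $|z|\le\epsilon$, follow a lattice direction along which $|z|$ increases at a fixed rate, for $n\asymp1/h$ steps. The path uses no crossing edge, and its second half lies in a fixed set $U\Subset\Omega$. By Cauchy–Schwarz,
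$$u_x^2\le Ch\sum_{\text{second half}}u_y^2+Ch^{-1}\sum_{\text{path}}(u_y-u_{y'})^2 .$$
Each site or edge is used by at most $C(1+\epsilon/h)$ paths. Therefore
$$h^2\sum_{|z(x)|\le\epsilon}u_h(x)^2\le C(\epsilon+h).$$
Inward diagonal paths give the same bound near $\partial S$. ∎

### B. Sites Near the Boundary

Between knots, the curvature of $\partial D$ is a positive multiple of $r^2+2r'^2-rr''$. This polynomial is nonzero because $r^2$ has the highest degree. Call a finite union $G$ of closed arcs *regular* if it contains no knot and no zero of the curvature. Regular sets exhaust the circle up to finitely many points.

Divide the circle into $\lceil L^{1/20}\rceil$ arcs $I$ of equal length $\eta$, with midpoints $\phi_I$. For continuous $g_1\le g_2$, define
$$\mathcal P(g_1,g_2)=\{p\in X_h:\ g_1(\phi(p))\le z(p)/\delta\le g_2(\phi(p))\}.$$
Let $N(I)$ be the number of these sites with angle in $I$.

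**Lemma 2.** *Let $g_1<g_2$ be constants and let $G$ be regular. Then, in probability:*

*(a)* $\max_{I\subset G}\big|N(I)/(L\eta)-(g_2-g_1)r(\phi_I)\big|\to0$.

*(b) The number of pairs of distinct sites of $\mathcal P(g_1,g_2)$ with angles in $G$ and distance at most $3\ell$ tends to zero.*

*(c)* $L^{-1}\#\mathcal P(g_1,g_2)\to(g_2-g_1)\int r\,d\phi$.

*Proof.* (a) Let $\mathcal B$ be the band $\{g_1\le z/\delta\le g_2\}$. Let $f\in C^2$ be supported in a fixed regular set slightly larger than $G$, and put $F(x)=f(\phi(x))1_{\mathcal B}(x)$.

We use van der Corput's estimate [12, Ch. VIII]. On a smooth arc with curvature bounded away from zero, the Fourier transform of a $C^1$ density $a$ is at most $C\|a\|_{C^1}|\xi|^{-1/2}$. The constant is uniform over the level curves of $z$ in $\mathcal B$. Integrating over these curves gives
$$|\hat F(\xi)|\le C\|f\|_{C^1}\,\delta\,|\xi|^{-1/2}.$$
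By the divergence theorem, $\hat F(\xi)$ is also $O(|\xi|^{-1})$ times a sum of integrals over the two boundary arcs and an integral over $\mathcal B$ containing $f'$. Estimating these in the same way, we obtain
$$|\hat F(\xi)|\le C\|f\|_{C^2}\,|\xi|^{-1/2}\min(\delta,|\xi|^{-1}).$$

As a function of $\omega$, the sum $\sum_{x\in X_h}F(x)$ has Fourier coefficients $h^{-2}\hat F(k/h)$, $k\in\mathbb Z^2$. Its mean is thus $L(g_2-g_1)\int f\,(r+o(1))\,d\phi$. By Parseval's identity, its variance is at most
$$C\|f\|_{C^2}^2\,h^{-4}\sum_{k\ne0}\frac h{|k|}\min\Big(\delta,\frac h{|k|}\Big)^2\le C\|f\|_{C^2}^2\,\frac{\delta}{h^2}=C\|f\|_{C^2}^2L .$$

Bound $1_I$ above and below by functions $f$ with transition width $\eta^2$ and $\|f\|_{C^2}\le C\eta^{-4}$. By Chebyshev's inequality, the probability that any of these $O(1/\eta)$ sums deviates from its mean by $L\eta^2$ is at most $C\eta^{-13}/L$. This tends to zero, proving (a).

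(b) Let $\vec r_h(\phi)$ parameterize $\{z=0\}$, and let $0<|y|\le3\ell$. Suppose that $x$ and $x+y$ lie in $\mathcal B$ and that $\phi=\phi(x)\in G$. Then $|q(\phi)|\le C\delta/|y|$, where
$$q(\phi)=\frac{z(\vec r_h(\phi)+y)}{|y|}=\int_0^1\nabla z(\vec r_h(\phi)+ty)\cdot\frac y{|y|}\,dt .$$
On $G$, the function $q$ has bounded second derivative. It is within $O(\ell)$ in $C^1$ of $\nabla z(\vec r_h(\phi))\cdot y/|y|$. Since the normal turns at a nonzero rate, $|q|+|q'|\ge c$.

It follows that $\{|q|\le\epsilon\}$ has length at most $C\epsilon$. The set of admissible $x$ therefore has area at most $C\delta^2/|y|$. The expected number of pairs is at most
$$Ch^{-2}\sum_{0<|hk|\le3\ell}\frac{\delta^2}{h|k|}\le CL^2\ell\to0 .$$

(c) The expected number of sites not counted in (a) is at most $CL(|G^c|+\eta)$. Let $G$ exhaust the circle. ∎

Pass to a subsequence along which (a)–(c) hold almost surely for all rational constants and all regular sets with rational endpoints. Call the resulting grid sequences *good for* $(\theta_h)$.

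For a good sequence, monotonicity and uniform continuity extend (a) and (b) to continuous $g_1\le g_2$ and to every regular $G$. Together with (c), this gives
$$L^{-1}\sum_{p\in\mathcal P(g_1,g_2)}f(\phi(p))\to\int f\,(g_2-g_1)\,r\,d\phi\qquad\text{for continuous }f.\tag{6}$$

### C. Lower Bound for the Energy of the Pores

**Lemma 3.** *Let the grid sequence be good, let $u_h\to u$ in $L^2$, and let $\mathcal E_h(u_h)$ be bounded. Let $G$ be regular and $g_1\le g_2$ continuous. Suppose that*
$$\sum_{\substack{p\in\mathcal P(g_1,g_2)\\ \phi(p)\in G}}\ \sum_{\substack{y\text{ neighbor of }p\\ |z(y)|>h^{3/2}}}(u_h(y)-u_h(p))^2=o(L).\tag{7}$$
*Then*
$$\liminf\mathcal E_h(u_h)\ge\mathcal D(u)+\frac{3\pi}2\int_G[u]^2(g_2-g_1)\,r\,d\phi .$$

*Proof.* Keep only the sites $p\in\mathcal P(g_1,g_2)$ whose angles lie in arcs $I\subset G$. By Lemma 2(b), the disks of radius $\ell$ about them are disjoint. Choose $C_0\ge1$ so that collar points with $|z|\ge C_0h$ lie in safe cells. Fix a small $\alpha>0$, and fix $M$ with $M\sin\alpha\ge4C_0$.

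*Step 1: sectors.* Let $n_p=\nabla z(p)/|\nabla z(p)|$, and define
$$S_p^\pm=\{x:\ Mh\le|x-p|\le\ell,\ \ \pm(x-p)\cdot n_p\ge|x-p|\sin\alpha\}.$$
We have
$$z(x)=\nabla z(p)\cdot(x-p)+O(\delta+|x-p|^2).\tag{8}$$
Hence $\pm z(x)\ge\frac12|x-p|\sin\alpha$ on $S_p^\pm$, and both sectors lie in safe cells.

Let $\underline u_p^\pm$ be the mean of $\Pi u_h$ on the inner arc of $S_p^\pm$. Let $\bar u_p^\pm$ be its mean on $S_p^\pm\cap\{|x-p|\ge\ell/2\}$. Apply Cauchy–Schwarz along each ray, using $\ln(\ell/Mh)\le L$, and average over the opening $\pi-2\alpha$. This gives
$$\int_{S_p^\pm}|\nabla\Pi u_h|^2\ge\frac{\pi-2\alpha}{L}\,(\bar u_p^\pm-\underline u_p^\pm)^2.\tag{9}$$

*Step 2: the inner means agree.* The number $\underline u_p^\pm$ is a convex combination of values at sites $y$ with $|y-p|\le(M+2)h$ and $\pm(y-p)\cdot n_p\ge h$.

Join $p$ to such a $y$ by a shortest path of horizontal and vertical steps. Take the steps in decreasing order of their component along $\pm n_p$. The partial sums of these components form a concave sequence that starts at $0$ and ends at or above $h$. Every partial sum after the start is therefore at least $h/(2M+4)$.

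By (8), all vertices of the path other than $p$ satisfy $\pm z>h^{3/2}$. So the first edge appears in (7), and the others are safe. The paths have bounded length, and paths from different $p$ are disjoint. Thus
$$\sum_p(\underline u_p^+-\underline u_p^-)^2=o(L).\tag{10}$$

*Step 3: the outer means follow the traces.* For $0<\zeta<c$, let $U_h^\pm(\phi,\zeta)$ be the value of $\Pi u_h$ at angle $\phi$ and radius $r_h(\phi)\pm(\zeta+C_0h)$. By (4), these functions are bounded in $H^1$. They converge weakly to the values of $u$ at radius $r(\phi)\pm\zeta$. By compactness of the trace operator, their traces at $\zeta=0$ converge in $L^2$ to the traces of $u$.

Let $m_I^\pm$ be the mean of $U_h^\pm(\cdot,0)$ over $I$. Let $Q_I$ be the square $3I\times(0,3\eta)$, where $3I$ is the concentric arc of length $3\eta$. If $\phi(p)\in I$, then $\bar u_p^\pm$ is an average of $U_h^\pm$ against a density bounded by $C\ell^{-2}$ and supported in a subsquare of $Q_I$ of side $C\ell$.

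Join this subsquare to $Q_I$ by $O(\ln L)$ nested squares whose sides at most double at each step. The scale-invariant Poincaré and trace inequalities give
$$|\bar u_p^\pm-m_I^\pm|^2\le C(\ln L)^2\int_{Q_I}|\nabla U_h^\pm|^2 .$$
The squares $Q_I$ have bounded overlap, and $N(I)\le CL\eta$. Hence
$$L^{-1}\sum_p|\bar u_p^\pm-m_{I(p)}^\pm|^2\le C\eta(\ln L)^2\to0 .$$
Lemma 2(a) and the convergence of the traces now yield
$$L^{-1}\sum_p(\bar u_p^+-\bar u_p^-)^2\to\int_G[u]^2(g_2-g_1)\,r\,d\phi .\tag{11}$$

*Step 4: summation.* Add the two inequalities (9) and use $a^2+a'^2\ge\frac12(a-a')^2$. By (4), (10) and (11), the lower limit of the sectors' contribution to $\mathcal E_h$ is at least
$$\tfrac32(\pi-2\alpha)\int_G[u]^2(g_2-g_1)\,r\,d\phi .$$
The sectors eventually avoid any $U\Subset\Omega$, so the contribution (5) can be added. Let $U\uparrow\Omega$ and $\alpha\to0$. ∎

### D. Upper Bound for the Energy of the Pores

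Let $g>0$ be continuous. Let $\mathcal E_h^g(u)$ be the sum of $(u_x-u_y)^2$ over all non-crossing edges, together with those crossing edges that have an end in $\mathcal P(-g,g)$.

**Lemma 4.** *Let the grid sequence be good. Let $u$ equal $u^-$ in $D$ and $u^+$ outside $D$, where $u^\pm\in C^1(\mathbb R^2)$. Then there are uniformly bounded $u_h\to u$ in $L^2$ with*
$$\limsup\mathcal E_h^g(u_h)\le\mathcal D(u)+J(u,g).$$

*Proof.* For $p\in\mathcal P(-g,g)$, let $\psi_p(x)$ be $\ln(\ell/|x-p|)/\ln(\ell/2h)$ truncated to $[0,1]$. Put $\psi=\max_p\psi_p$ and $j=(u^+-u^-)/2$. Define
$$u_h=u^-+j\psi\ \text{ where }z<0,\qquad u_h=u^+-j\psi\ \text{ where }z\ge0 .$$
By (6) there are $O(L)$ sites $p$. The support of $\psi$ therefore has area $O(L\ell^2)\to0$, and $u_h\to u$.

On an edge at such a site, $\psi=1$ and $u_h=(u^++u^-)/2$ at both ends. So the crossing edges contribute $O(Lh^2)$.

The four edge directions $e$ satisfy $\sum_e(e\cdot v)^2=3|v|^2$. Comparison with $3\int|x|^{-2}dx$ over the annulus $2h<|x|<\ell$ gives
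$$\sum_{\rm edges}(\psi_p(x)-\psi_p(y))^2\le\frac{6\pi\ln(\ell/h)+O(1)}{\ln^2(\ell/2h)}=\frac{6\pi+o(1)}L .$$
Also $(\psi(x)-\psi(y))^2\le\sum_p(\psi_p(x)-\psi_p(y))^2$. The energy of any $C^1$ function on the edges meeting the support of $\psi$ tends to zero. Hence, by (6), the energy of $j\psi$ is at most
$$\frac{6\pi}{L}\sum_pj(p)^2+o(1)\longrightarrow J(u,g).$$

The energy of $u^\pm$ on non-crossing edges converges to $\mathcal D(u)$. The cross term involves only edges meeting the support of $\psi$, so it tends to zero by Cauchy–Schwarz. ∎

The functions in Lemma 4 are dense in $H^1(\Omega)$, where $\mathcal D$ and $J(\cdot,g)$ are continuous. By a diagonal argument it suffices to establish the upper bounds below for these functions, up to an arbitrarily small error.

When the limit is $R_\infty$, property (U) is immediate. Sample $u\in C^1(\bar S)$ on the grid, note that all weights are at most one, and use density in $H^1(S)$.

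### E. Proof of Theorem 1 and Proposition 1

*Weights.* Let $Q$ be the standard Gaussian tail function. Put $b_h=\Sigma_h^{1/2}\mathbf B$ and
$$t(x)=\frac{z(x)}{s_h|b_h(\phi(x))|},\qquad Z_x=\frac{b_h(\phi(x))\cdot Z}{|b_h(\phi(x))|}.$$
Then $x\in D_{\Theta_h}$ exactly when $Z_x>t(x)$. Consequently
$$|\tilde w_{xy}-w_{xy}(\theta_h)|\le Q(|t(x)|)+Q(|t(y)|).\tag{12}$$

For neighbors with $|x|\ge\frac12\min r$, we have $\operatorname{Var}(Z_x-Z_y)\le Ch^2$. Let $0\le\tau\le T$. If $t(x),t(y)\le\tau$, both sites are inside whenever $Z_x>\tau+1$ and $|Z_x-Z_y|<1$. The case $t(x),t(y)\ge-\tau$ is symmetric. In either case,
$$\tilde w_{xy}\ge Q(\tau+1)-2e^{-c/h^2}\ge\tfrac12Q(\tau+1).\tag{13}$$
Neighbors closer to the origin are both inside whenever $s_h|Z|\le c$, an event of probability bounded below. With $\tau=0$, it follows that every non-crossing edge has $\tilde w_{xy}\ge c$. Lemma 1 then gives (C).

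Next, $\tilde w\to1$ uniformly on compact subsets of $\Omega\setminus\{0\}$. Indeed, if an edge there is cut by $\Theta_h$ and $|Z|\le h^{-1/4}$, then
$$\big||x|-r_{\Theta_h}(\phi(x))\big|\le Ch^{3/4}.$$
The variable inside the absolute value is Gaussian with mean bounded away from zero. Its density near zero is therefore bounded uniformly in $s_h$, and the claim follows. By (4) and (5), any sequence $u_h\to u$ satisfies
$$\liminf R_h^{\rm av}(u_h)\ge\mathcal D(u).\tag{14}$$

The arguments for (C) and (14) use only non-crossing edges, so they also apply to the two penalties of Proposition 1. For those penalties, (U) follows by sampling $u^\pm$ on the two sides of $\{z=0\}$. This proves Proposition 1.

*Property (L).* By (14) we may assume $\kappa>0$. We may also assume that $R_h^{\rm av}(u_h)$ is bounded. Fix $0<k<\kappa$ and put $g=k|b|$. For some constant $\vartheta<1$, every site of $\mathcal P(-g,g)$ has $|t|\le\vartheta T$. By (13), every edge at such a site has weight at least
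$$\tfrac12Q(\vartheta T+1)=L^{-\vartheta^2+o(1)}\ge L^{-\vartheta}.$$
The sum in (7) is thus $O(L^\vartheta)$. Applying Lemma 3 and letting $G$ exhaust the circle, we get
$$\liminf\mathcal E_h(u_h)\ge\mathcal D(u)+kJ(u,|b|).\tag{15}$$

If $\kappa<\infty$, then $s_h=o(h^{3/2})$. By (12), the weights of safe edges tend uniformly to one, and letting $k\uparrow\kappa$ proves (L).

If $\kappa=\infty$, the left side of (15) is finite and $k$ is arbitrary. Hence $[u]=0$, and (14) proves (L).

*Property (U) for $\kappa<\infty$.* Put $g=\kappa|b|+\epsilon$, so that $\mathcal P(-g,g)$ contains every site with $|t|\le T$. By (12), the edges omitted from $\mathcal E_h^g$ have total weight at most
$$8\sum_{x:\,|t(x)|>T}Q(|t(x)|).$$
The mean of this sum over $\omega$ is at most
$$C\,\frac{s_h}{h^2}\int_T^\infty Q(t)\,dt\le C\,\frac{s_h}{h^2}\,e^{-T^2/2}=\frac{C\kappa_h}{T}\to0 .$$
Pass to a subsequence along which the sum tends to zero almost surely. The sequence of Lemma 4 is uniformly bounded, so
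$$\limsup R_h^{\rm av}(u_h)\le\mathcal D(u)+J(u,\kappa|b|+\epsilon).$$
Let $\epsilon\to0$. ∎

### F. Proof of Theorem 2

For each fixed $Z$ we have $\Theta_h(Z)\to\theta_0$, so Lemma 2 applies with this sequence in place of $\theta_h$. By dominated convergence and Fubini's theorem, we may choose the subsequence so that almost every $\omega$ has two properties. Its grid sequence is good for $(\theta_h)$, and it is good for $(\Theta_h(Z))$ for almost every $Z$.

Write $R_h^Z=R(u_h,w(\Theta_h(Z)))$. In proving (C) and (L) we may assume that $R_h^{\rm mix}(u_h)\to m<\infty$.

*Property (C).* For $\epsilon>0$, let $\mathcal A_h=\{Z:R_h^Z\le R_h^{\rm mix}(u_h)+\epsilon\}$. Since $R_h^Z\ge0$, definition (2) gives
$$\gamma(\mathcal A_h)\ge e^{-\beta R_h^{\rm mix}(u_h)}(1-e^{-\beta\epsilon})\ge c .\tag{16}$$
Some $Z$ therefore lies in infinitely many $\mathcal A_h$. Apply Lemma 1 with center $\Theta_h(Z)$.

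*Property (L) for $\mu=\infty$.* By (16), the pairs $(Z,Z')$ lying in $\mathcal A_h\times\mathcal A_h$ for infinitely many $h$ form a set of positive measure. Choose such a pair for which the grid sequence is good for $(\Theta_h(Z))$ and the spline $b\cdot(Z'-Z)$ has finitely many zeros. Restrict to those $h$, and define $z$, $\mathcal E_h$ and $\mathcal P$ using the center $\Theta_h(Z)$.

Then $\mathcal E_h(u_h)\le R_h^Z$, so $\mathcal D(u)\le m+\epsilon$.

Let $G$ be a regular arc on which $b\cdot(Z'-Z)>0$, and fix $n>1$. Since $s_h/\delta\to\infty$, every site of $\mathcal P(1,n)$ with angle in $G$ lies outside $D_{\Theta_h(Z)}$ and inside $D_{\Theta_h(Z')}$. Its edges to neighbors with $z>0$ have weight one for $Z$. Its edges to neighbors with $z<0$ have weight one for $Z'$. So the sum in (7) is bounded, and Lemma 3 gives
$$\tfrac{3\pi}2(n-1)\int_G[u]^2r\,d\phi\le m+\epsilon\qquad\text{for every }n.$$
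Hence $[u]=0$ on $G$. On arcs where the spline is negative, use $\mathcal P(-n,-1)$. Thus $[u]=0$ almost everywhere, and letting $\epsilon\to0$ proves (L).

*Property (L) for $\mu<\infty$.* Return to the center $\theta_h$. Given $0<\epsilon<1$, choose $M$ so large that
$$e^{-\beta M}+\gamma(|Z|>M)<\epsilon e^{-\beta m}.$$
Put $\mathcal C_h=\{Z:|Z|\le M,\ R_h^Z\le M\}$. When $|Z|\le M$, the boundary moves by $O(\delta)$, so no site with $|z|>h^{3/2}$ changes side. Hence $R_h^Z\ge\mathcal E_h(u_h)$ for these $Z$, and
$$(1-\epsilon)\,e^{-\beta R_h^{\rm mix}(u_h)}\le\gamma(\mathcal C_h)\,e^{-\beta\mathcal E_h(u_h)}.\tag{17}$$
In particular, $\mathcal E_h(u_h)$ is bounded and $\gamma(\mathcal C_h)\ge c$. If $\mu=0$, then (17) and (5) prove (L).

Suppose $\mu>0$. By Blaschke's selection theorem, the closed convex hulls of the $\mathcal C_h$ converge along a subsequence to a compact convex set $P$. It satisfies $\gamma(P)\ge\limsup\gamma(\mathcal C_h)>0$, so it has nonempty interior. For small $\epsilon'>0$, put
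$$g_1=-\mu H_P(-b)+\epsilon',\qquad g_2=\mu H_P(b)-\epsilon' .$$

Choose finite subsets $\mathcal N_h\subset\mathcal C_h$, of cardinality bounded in $h$, that are sufficiently fine nets of $\mathcal C_h$. Then, uniformly in $\phi$,
$$\min_{Z\in\mathcal N_h}\mu_hb_h\cdot Z<g_1<g_2<\max_{Z\in\mathcal N_h}\mu_hb_h\cdot Z .$$
Every site of $\mathcal P(g_1,g_2)$ is therefore inside for one member of $\mathcal N_h$ and outside for another. Its neighbors with $|z|>h^{3/2}$ do not change side. So each edge in (7) has weight one for some member of $\mathcal N_h$, and the sum in (7) is at most $M\,\#\mathcal N_h$.

Apply Lemma 3, let $G$ exhaust the circle, and let $\epsilon'\to0$. With $V=\frac12(P-P)$, this gives
$$\liminf\mathcal E_h(u_h)\ge\mathcal D(u)+\mu J(u,H_V(b)).$$
Gaussian measure is symmetric and log-concave, so $\gamma(V)\ge\sqrt{\gamma(P)\gamma(-P)}=\gamma(P)$. Now (17) yields
$$m\ge\mathcal D(u)+\mu J(u,H_V(b))-\beta^{-1}\ln\gamma(V)+\beta^{-1}\ln(1-\epsilon).$$
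Bound the right side below by the infimum in (3), and let $\epsilon\to0$.

*Property (U) for $\mu<\infty$.* Fix $V$ and put $g=\mu H_V(b)+\epsilon$. For $Z\in V$, every site that changes side belongs to $\mathcal P(-g,g)$. Hence $R_h^Z\le\mathcal E_h^g(u_h)$, and
$$R_h^{\rm mix}(u_h)\le\mathcal E_h^g(u_h)-\beta^{-1}\ln\gamma(V).$$
Apply Lemma 4 and density, let $\epsilon\to0$, and take the infimum over $V$. ∎

### G. Proof of Corollary 1

On nonnegative functions, $\mathcal L$ is continuous in $L^2$ and coercive in $L^1$. Comparison with $\lambda=0$ bounds the $L^1$ norms and the penalties of the discrete minimizers. By (C), they are relatively compact.

Taking positive parts does not increase either penalty, so (U) holds within the nonnegative cone. By (L) and (U), every limit point minimizes the limiting objective. Since every $\kappa$ arises from some choice of $s_h$, this also proves existence.

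Suppose $\lambda$ and $\lambda'$ both minimize $\mathcal L+\beta R_\kappa$. Convexity forces $R_\kappa(\lambda-\lambda')=0$, and $\bar Y_i(\lambda)=\bar Y_i(\lambda')$ whenever $Y_i>0$. The difference is then constant on each side of $\partial D$, and the rank assumption makes it zero. Uniqueness and the subsequence criterion for convergence in probability give assertions 1 and 2.

For assertion 3, note that $\lambda^\circ$ minimizes $\mathcal L$ and that $R_0(\lambda^\circ)=0$. Hence $\lambda_0=\lambda^\circ$. If $0<\kappa<\infty$, the objective at $t\lambda^\circ$ has derivative $2\beta R_\kappa(\lambda^\circ)>0$ at $t=1$, so $\lambda^\circ$ is not a minimizer. Finally, $R_\infty(\lambda^\circ)=\infty$. ∎
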